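# EXACT PENALTIES, UNIFORM BOUNDEDNESS AND MAXIMAL MONOTONICITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the full "sandwiched closed subspace theorem" of Simons and Zălinescu. This says that the sum of maximal monotone multifunctions $S$ and $T$ on a reflexive Banach space is maximal monotone if some closed subspace lies between $D(S)-D(T)$ and the cone generated by the difference of the projected domains of their Fitzpatrick functions, and that these two differences then almost coincide. We evaluate $S$ and $T$ at separate points and penalize the distance between the points. The uniform boundedness theorem shows that the penalty is exact, so there is no limit to take. The Attouch–Brezis theorem, inf-convolutions, weak compactness and renorming are not used. The same construction proves the Simons–Zălinescu extension of the Brezis–Crandall–Pazy theorem.

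*2020 Mathematics Subject Classification.* 47H05, 46B10, 46N10.

*Key words and phrases.* Monotone multifunction, reflexive Banach space, Fitzpatrick function, exact penalty, uniform boundedness.

## 0. Introduction

All spaces in this paper are real. Our starting point is the following textbook form of the Hahn–Banach theorem, which is equivalent to the continuous case of Fenchel duality (see [11]).

**Theorem 0.1.** *Suppose that $Y$ is a normed space, $f\colon Y\to(-\infty,\infty]$ is proper and convex, $h\colon Y\to\mathbb R$ is convex and continuous, and $f\ge -h$. Then some continuous affine function $\ell$ on $Y$ satisfies $f\ge\ell\ge -h$.*

Our purpose is to derive [17, Theorem 5.5], the main result of Simons and Zălinescu on sums, from Theorem 0.1 and the uniform boundedness theorem. That result concerns maximal monotone multifunctions $S$ and $T$ on a reflexive Banach space $E$. Write $C:=\mathrm{pr}_1\,\mathrm{dom}\,\phi_S-\mathrm{pr}_1\,\mathrm{dom}\,\phi_T$, where $\phi$ denotes the Fitzpatrick function, and assume that a closed subspace lies between $D(S)-D(T)$ and $\bigcup_{\lambda>0}\lambda C$. The conclusion is that $S+T$ is maximal monotone and $C\subset(1+\varepsilon)[D(S)-D(T)]$ for all $\varepsilon>0$.

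Section 1 contains the notation and one known existence lemma, which we prove in full.

In Section 2, we apply this lemma on $E\times E$. We obtain points $(s_n,s_n^*)$ and $(t_n,t_n^*)$ in the graphs of $S$ and $T$, with the constraint $s_n-t_n=d$ replaced by a penalty on the error $e_n:=s_n-t_n-d$. The penalty has a corner of slope $n$ at the origin, and this gives $\langle e_n,t_n^*\rangle\ge n\|e_n\|$.

In Section 3, we show that, for suitable $d$, the functionals $t_n^*$ are uniformly bounded on a closed subspace containing all the errors. Hence $e_n=0$ for large $n$. The main result, Theorem 3.2, follows at once: $d=0$ gives the maximality, and $d=c/(1+\varepsilon)$ with $c\in C$ gives the inclusion.

Section 4 is not needed for Theorem 3.2. It shows that the same sequences prove the other sum theorem of [17], in which the subspace hypothesis is replaced by a growth condition.

We end the introduction by placing the argument among earlier ones. The sum theorem under an interiority condition is due to Rockafellar [12]. Proofs based on Fitzpatrick's function [6] were given by Penot [10], Zălinescu [20] and Borwein [3], among others. The proof in [17] passes from the Attouch–Brezis theorem [1] to a bivariate version of it, and then to a maximality criterion for a partial inf-convolution. Three further lemmas lead from there to the sandwiched statement. The most economical treatment of the general case that we know is Simons's [14, 15], which streamlines this route but still rests on the bivariate Attouch–Brezis theorem. Voisei's short proof [18] covers the interiority condition and quotes a theorem on the representability of sums.

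Several of our ingredients are borrowed. Solving an approximate problem and bounding its dual variable is the method of Brezis, Crandall and Pazy [5]. Uniform boundedness arguments under conditions of Attouch–Brezis type appear in [1], in Attouch–Riahi–Théra [2] and in Simons [13]. A quadratic penalty on $E\times E$, followed by a weak limit, is used in [17, Section 6]. Exact penalties are classical in optimization [21], and Fitzpatrick and Phelps [7] approximated monotone multifunctions by a scheme modelled on inf-convolution with $n\|\cdot\|$. What we have not found elsewhere is the use of an exact penalty to prove the sum theorem. It is this that removes both the passage to the limit and the reduction to a subspace.

## 1. Fitzpatrick functions and an existence lemma

**Notation 1.1.** Let $X$ be a Banach space and $M\colon X\rightrightarrows X^*$ be maximal monotone, with graph $G(M)$ and domain $D(M)$. The *Fitzpatrick function* of $M$ is

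$$\begin{aligned}\phi_M(x,x^*)&:=\sup_{(m,m^*)\in G(M)}\big[\langle m,x^*\rangle+\langle x-m,m^*\rangle\big]\\&\;=\langle x,x^*\rangle-\inf_{(m,m^*)\in G(M)}\langle x-m,x^*-m^*\rangle .\end{aligned}$$

The first expression shows that $\phi_M$ is convex. The infimum in the second is zero on $G(M)$ by monotonicity, and negative off $G(M)$ by maximality. So, as observed in [6],

$$\phi_M(x,x^*)\ge\langle x,x^*\rangle,\quad\text{with equality exactly when }(x,x^*)\in G(M).\tag{1.1.1}$$

We abbreviate $\mathrm{pr}_1\,\mathrm{dom}\,\phi_M$ to

$$P(M):=\{x\in X\colon\ \phi_M(x,x^*)<\infty\text{ for some }x^*\in X^*\}.$$

By (1.1.1), $D(M)\subset P(M)$. The second expression for $\phi_M$ shows that translating $G(M)$ by $(w,w^*)$ translates $P(M)$, like $D(M)$, by $w$.

As usual, $g^*$ and $\partial g$ denote the conjugate and the subdifferential of a convex function $g$. We recall that a continuous convex function has a subgradient at every point, and that $x^*\in\partial(\frac12\|\cdot\|^2)(x)$ if and only if $\langle x,x^*\rangle=\|x\|^2=\|x^*\|^2$.

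The following variant of Rockafellar's surjectivity theorem is known; see Martínez-Legaz [9] and Simons [15, Theorem 4.3]. The method of proof goes back to [16] and [3].

**Lemma 1.2.** *Let $X$ be a reflexive Banach space and $M\colon X\rightrightarrows X^*$ be maximal monotone. Let $g\colon X\to\mathbb R$ be convex and continuous, with $g^*$ bounded above on bounded sets. Then there exists $(z,z^*)\in G(M)$ such that $-z^*\in\partial g(z)$.*

*Proof.* The convex function $h(x,x^*):=g(x)+g^*(-x^*)$ is finite and locally bounded above, hence continuous. By (1.1.1) and the Fenchel–Young inequality, $\phi_M(x,x^*)\ge\langle x,x^*\rangle\ge-h(x,x^*)$. Theorem 0.1 and reflexivity therefore provide $(z,z^*)\in X\times X^*$ and $\gamma\in\mathbb R$ such that, for all $(x,x^*)$,

$$\phi_M(x,x^*)\ \ge\ \langle x,z^*\rangle+\langle z,x^*\rangle-\gamma\ \ge\ -g(x)-g^*(-x^*).$$

Restricting the left inequality to $G(M)$, where $\phi_M(x,x^*)=\langle x,x^*\rangle$, gives $\phi_M(z,z^*)\le\gamma$. In the right inequality, choose $-x^*\in\partial g(z)$, so that $\langle z,x^*\rangle+g^*(-x^*)=-g(z)$. Altogether, for all $x\in X$,

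$$\langle z,z^*\rangle\le\phi_M(z,z^*)\le\gamma\le\langle x,z^*\rangle+g(x)-g(z).$$

The two ends of this chain say that $-z^*\in\partial g(z)$. Taking $x=z$ and using (1.1.1) gives $(z,z^*)\in G(M)$. □

## 2. A penalized problem on $E\times E$

The next lemma needs no constraint qualification. The equality in (2.1.2) will be used only in Section 4.

**Lemma 2.1.** *Let $E$ be a reflexive Banach space, $S,T\colon E\rightrightarrows E^*$ be maximal monotone and $d\in E$. Then there exist $(s_n,s_n^*)\in G(S)$ and $(t_n,t_n^*)\in G(T)$, for $n\ge1$, such that $e_n:=s_n-t_n-d$ and $p_n^*:=s_n^*+t_n^*$ satisfy*

$$-\langle s_n,p_n^*\rangle=\|s_n\|^2=\|p_n^*\|^2,\tag{2.1.1}$$

$$\|e_n\|\|t_n^*\|=\langle e_n,t_n^*\rangle\ge n\|e_n\|+\tfrac12\|e_n\|^2\tag{2.1.2}$$

*and, for every $c\in P(S)-P(T)$,*

$$\sup_{n\ge1}\Big[\langle d-c,t_n^*\rangle+\tfrac12\|s_n\|^2+\tfrac12\langle e_n,t_n^*\rangle\Big]<\infty.\tag{2.1.3}$$

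*Proof.* Fix $n$, which we omit from the subscripts. Define $M(x,y):=Sx\times Ty$ on $E\times E$. This multifunction is monotone. It is also maximal: if $((x,y),(x^*,y^*))$ is monotonically related to $G(M)$, then $\phi_S(x,x^*)+\phi_T(y,y^*)\le\langle x,x^*\rangle+\langle y,y^*\rangle$, and (1.1.1) gives $x^*\in Sx$ and $y^*\in Ty$. Put

$$\theta(v):=n\|v\|+\tfrac12\|v\|^2\qquad\text{and}\qquad g(x,y):=\tfrac12\|x\|^2+\theta(x-y-d).$$

Substituting $y=x-d-v$ in the definition of $g^*$ and using $\theta\ge\frac12\|\cdot\|^2$, we find

$$g^*(x^*,y^*)\le\tfrac12\|x^*+y^*\|^2+\tfrac12\|y^*\|^2-\langle d,y^*\rangle .$$

So Lemma 1.2 provides $(s,s^*)\in G(S)$ and $(t,t^*)\in G(T)$ with $-(s^*,t^*)\in\partial g(s,t)$. Testing this at $(s+v,t+v)$ and at $(s,t-v)$ gives, for all $v\in E$,

$$\tfrac12\|s+v\|^2-\tfrac12\|s\|^2\ge\langle v,-p^*\rangle\qquad\text{and}\qquad\theta(e+v)-\theta(e)\ge\langle v,t^*\rangle .$$

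The first inequality yields (2.1.1). The second, with $v=-e$, yields the inequality in (2.1.2). With $v=u-e$ and $\|u\|=\|e\|$, it yields $\langle u,t^*\rangle\le\langle e,t^*\rangle$, and the supremum over $u$ gives the equality in (2.1.2).

Now let $c=a-b$, where $K:=\phi_S(a,a^*)+\phi_T(b,b^*)<\infty$. Put $A:=\|a\|+\|a^*+b^*\|$. We use the definitions of $\phi_S$ and $\phi_T$, then substitute $s^*=p^*-t^*$ and $t=s-d-e$, and finally apply (2.1.1):

$$\begin{aligned}K&\ge\langle s,a^*\rangle+\langle a-s,s^*\rangle+\langle t,b^*\rangle+\langle b-t,t^*\rangle\\&=\langle d-c+e,t^*\rangle+\langle a-s,p^*\rangle+\langle s,a^*+b^*\rangle-\langle d+e,b^*\rangle\\&\ge\langle d-c,t^*\rangle+\langle e,t^*\rangle+\|s\|^2-A\|s\|-\|b^*\|\|e\|-\langle d,b^*\rangle .\end{aligned}$$

Here $A\|s\|\le\frac12\|s\|^2+\frac12A^2$ and, by (2.1.2),

$$\|b^*\|\|e\|\le\tfrac14\|e\|^2+\|b^*\|^2\le\tfrac12\langle e,t^*\rangle+\|b^*\|^2.$$

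Hence the bracket in (2.1.3) is at most $K+\langle d,b^*\rangle+\frac12A^2+\|b^*\|^2$, which does not depend on $n$. □

## 3. The sandwiched closed subspace theorem

We now show that the subspace hypothesis makes the penalty exact.

**Lemma 3.1.** *Let $E$ be a reflexive Banach space, $S,T\colon E\rightrightarrows E^*$ be maximal monotone and $C:=P(S)-P(T)$. Assume that a closed subspace $F$ of $E$ satisfies*

$$D(S)-D(T)\subset F\subset\bigcup\nolimits_{\lambda>0}\lambda C.\tag{3.1.1}$$

*Let $d=\alpha c$, where $c\in C$ and $0\le\alpha<1$. Then the sequences of Lemma 2.1 satisfy $s_n-t_n=d$ for all large $n$.*

*Proof.* The set

$$B:=\big\{v\in E\colon\ \sup\nolimits_n\langle v,t_n^*\rangle<\infty\big\}$$

is a convex cone. By (2.1.2) and (2.1.3), $d-C\subset B$. Since (3.1.1) implies $0\in C$, we have $d\in B$. We also have $-d=\frac{\alpha}{1-\alpha}(d-c)\in B$. Hence $-C=(d-C)-d\subset B$, and (3.1.1) gives $F=-F\subset B$.

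Thus $B$ contains the subspace $L:=F+\mathbb Rd$, which is closed because $F$ is. The functionals $t_n^*$ are therefore pointwise bounded on the Banach space $L$. By the uniform boundedness theorem, their restrictions to $L$ have norms at most some $N<\infty$. Now $e_n\in D(S)-D(T)-d\subset L$, so (2.1.2) gives

$$n\|e_n\|\le\langle e_n,t_n^*\rangle\le N\|e_n\|.$$

Consequently $e_n=0$ for all $n>N$. □

Here is the main result, which is [17, Theorem 5.5].

**Theorem 3.2.** *Let $S,T\colon E\rightrightarrows E^*$ be maximal monotone multifunctions on a reflexive Banach space $E$, and let $C:=\mathrm{pr}_1\,\mathrm{dom}\,\phi_S-\mathrm{pr}_1\,\mathrm{dom}\,\phi_T$. If some closed subspace $F$ of $E$ satisfies (3.1.1), then:*

(a) *$S+T$ is maximal monotone.*

(b) *$D(S)-D(T)\subset C\subset(1+\varepsilon)\big[D(S)-D(T)\big]$ for every $\varepsilon>0$.*

(c) *$\bigcup_{\lambda>0}\lambda C=\bigcup_{\lambda>0}\lambda\big[D(S)-D(T)\big]=F$.*

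*Proof.* (a) Clearly $S+T$ is monotone. Let $(w,w^*)$ be monotonically related to $G(S+T)$; we must show that $(w,w^*)\in G(S+T)$. Replacing $G(S)$ by $G(S)-(w,w^*)$ and $G(T)$ by $G(T)-(w,0)$ changes neither $D(S)-D(T)$ nor $C$. So we may assume that $(w,w^*)=(0,0)$.

Lemma 3.1 with $d=0$ gives $n$ such that $s_n=t_n$, and so $(s_n,p_n^*)\in G(S+T)$. Since $(0,0)$ is monotonically related to this point, $\langle s_n,p_n^*\rangle\ge0$. Now (2.1.1) forces $(s_n,p_n^*)=(0,0)$, as required.

(b) The first inclusion holds because $D(S)\subset P(S)$ and $D(T)\subset P(T)$. If $c\in C$, then Lemma 3.1 with $\alpha=1/(1+\varepsilon)$ gives $c=(1+\varepsilon)(s_n-t_n)$ for large $n$. This proves the second.

(c) By (b), the two cones are equal. By (3.1.1), $F$ lies between them. □

**Remark 3.3.** The two terms of $\theta$ have separate jobs. The quadratic term keeps $g^*$ finite, so that Theorem 0.1 is all the duality that we need. The term $n\|\cdot\|$ gives exactness. With the penalty $n\|\cdot\|^2$, the last step of Lemma 3.1 would give only $\|e_n\|\le N/n$, and one would still have to produce and identify a limit. Note also that we bound $t_n^*$ only on $L$, and never on $E$. This is why no counterpart of [17, Lemma 5.3(b),(c)] is needed.

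**Remark 3.4.** Reflexivity was used only to represent the affine function in Lemma 1.2. The recent counterexamples of Yang [19] and Boţ [4] show that it cannot be omitted from Theorem 3.2(a). They satisfy $D(S)\cap\operatorname{int}D(T)\neq\emptyset$, and hence (3.1.1) with $F=E$.

## 4. A growth condition of Brezis–Crandall–Pazy type

Any hypothesis that makes the penalty exact will give a sum theorem. We illustrate this with [17, Theorem 6.2], from which the perturbation theorem of [5] is deduced in [17, Corollary 6.5].

**Theorem 4.1.** *Let $S,T\colon E\rightrightarrows E^*$ be maximal monotone multifunctions on a reflexive Banach space $E$, with $P(S)\cap P(T)\ne\emptyset$. Let $j\colon[0,\infty)^3\to[0,\infty)$ be nondecreasing in each variable. Assume that*

$$\|\xi^*\|\le j\big(\|x\|,\|x^*\|,\|\xi\|\|\xi^*\|\big)\tag{4.1.1}$$

*whenever $(x,x^*-\xi^*)\in G(S)$, $(x+\xi,\xi^*)\in G(T)$, $\xi\ne0$ and $\langle\xi,\xi^*\rangle=-\|\xi\|\|\xi^*\|$. Then $S+T$ is maximal monotone.*

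*Proof.* The translations in the proof of Theorem 3.2(a) preserve the hypotheses, with $j(\rho,\sigma,\tau)$ replaced by $j(\rho+\|w\|,\sigma+\|w^*\|,\tau)$. As in that proof, it is therefore enough to show that, in Lemma 2.1 with $d=0$, we have $e_n=0$ for some $n$.

Since $0\in P(S)-P(T)$, we can take $c=0$ in (2.1.3). Together with (2.1.1) and (2.1.2), this shows that $\|s_n\|$, $\|p_n^*\|$ and $\|e_n\|\|t_n^*\|$ are bounded by a constant $R$. If $e_n\ne0$, then (2.1.2) gives $\|t_n^*\|\ge n$ and shows that (4.1.1) applies to $(x,x^*,\xi,\xi^*):=(s_n,p_n^*,-e_n,t_n^*)$. In that case $n\le j(R,R,R)$. So $e_n=0$ for all $n>j(R,R,R)$. □
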